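\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\supp}{\operatorname{supp}}

\title{The Split Closure Is the Strongest\\ Local, Stable, Hereditary Corner-Cut Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A cutting-plane procedure is \emph{hereditary} if taking its closure commutes with passing to a face. Cornu\'ejols and Patil gave a sufficient condition for a family of valid inequalities for Gomory's corner polyhedra to be hereditary, and applied it to Dantzig cuts. We study how strong such a family can be, for pure integer programs in standard form. We assume that the family is \emph{local}, meaning that it loses no cut when a basic variable is shifted or a constraint is added. We show that every rational polyhedron $P$ has a reformulation, obtained by subdividing its variables, on which no local hereditary family cuts off any point of the split closure of $P$. Among local hereditary families that are \emph{stable}, meaning not weakened by this reformulation, the split cuts are therefore the strongest. In particular, the intersection cuts from all bases for a collection of lattice-free sets are not hereditary if they ever cut into the split closure, and the family of all corner cuts is not hereditary. We also show that no local family satisfying the condition of Cornu\'ejols and Patil implies all Chv\'atal cuts.
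\end{abstract}

\section{Introduction}\label{sec:intro}

Many general-purpose cutting planes are read from a single simplex tableau. They use the integrality of the variables and the nonnegativity of the nonbasic ones, and so they are valid for the corner polyhedron of \citet{gomory1969}. Dantzig cuts, Gomory cuts, split cuts and multi-row intersection cuts all arise in this way.

A procedure with closure $P \mapsto P'$ has the \emph{hereditary property} if
$$F' = P' \cap F$$
for every face $F$ of $P$. This is what permits induction over faces in the analysis of closures. The split closure has both features: it can be generated one tableau at a time, and it is hereditary. We ask whether a stronger procedure can have both. Under two invariance assumptions, which hold for intersection cuts from any collection of lattice-free sets, the answer is no.

\subsection{Literature Review}

\citet{cp2026} identified two sources of the hereditary property. Their Theorem~1 covers closures defined by a fixed family of convex sets, including the split closure of \citet{cks1990}. Their Theorem~2 covers families of corner cuts that satisfy a lifting condition and a restriction condition, including the Dantzig cuts from all bases. They showed that Gomory's fractional cuts are not hereditary. They asked whether the family of all corner cuts is hereditary, and whether a criterion like theirs can account for the Chv\'atal closure. The intersection of all corner polyhedra had been studied by \citet{bf1975}, and the weakness of Dantzig cuts by \citet{gh1963}.

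\citet{acl2005} proved that the split closure is generated by the intersection cuts \citep{balas1971} from all bases, feasible or not. For elementary splits, see \citet{bp2003}. The analogous statement can fail for disjunctions with more terms. \citet{dgm2015} showed that cross cuts cannot always be obtained from basic relaxations. \citet{bk2016} characterized when a given disjunctive cut is an intersection cut, and \citet{bs2020} developed a computational test for this. These results concern a given disjunction, cut or class of cuts. They do not exclude that some other choice of tableau cuts is both hereditary and stronger than the split cuts. Candidates are plentiful, since the split closure can approximate a two-row corner relaxation arbitrarily badly \citep{bbcm2011}.

Our proof uses an extended formulation. \citet{bdg2017} showed that such formulations can strengthen split cuts. Here they serve to limit the strength of other cuts.

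\subsection{Our Contributions and Outline}

We consider pure integer programs and \emph{local} families of corner cuts, as defined in Section~\ref{sec:local}. All families of corner cuts treated by \citet{cp2026} are local. We prove three results.

The first, Theorem~\ref{thm:main}, constructs for each rational polyhedron $P$ a single reformulation in which every variable is written as a scaled sum of new variables. For every local hereditary family, the closure of this reformulation projects onto a set containing the split closure of $P$. Only the inclusion $F' \subseteq P'$ is used, and only for facets.

The second, Theorem~\ref{thm:strongest}, concludes that the split cuts are the strongest local hereditary family that is \emph{stable} under this reformulation. This bounds what any improvement of Theorem~2 of \citet{cp2026} can achieve for local stable families. It also gives a converse to the theorem of \citet{acl2005}, and it answers the question on the family of all corner cuts in the negative.

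The third, Theorem~\ref{thm:restriction}, shows that the restriction condition is much more limiting than heredity. If a local family satisfies it, then each of its cuts is satisfied at each integer point by a single term, as a Dantzig cut is. Such a family cannot yield the Chv\'atal closure.

Section~\ref{sec:game} analyzes a two-player game in which one player adds constraints and the other chooses pivots. Section~\ref{sec:main} turns a winning strategy into a proof of Theorems~\ref{thm:main} and~\ref{thm:strongest}. Section~\ref{sec:non-hered} gives applications, and Section~\ref{sec:restriction} treats the restriction condition.

\subsection{Notation}

A polyhedron in standard form is $P = \{x \in \R^n_+ : Ax = b\}$, with $A \in \Q^{m \times n}$ of rank $m$ and $b \in \Q^m$. It always comes with its description, and all variables are integer. For a basis $B$, feasible or not, $N$ is the nonbasic index set, $x^B$ is the basic solution, and $P(B) := \{x : Ax = b,\ x_N \geq 0\}$. The split closure is
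$$\SC(P) := \bigcap_{(\alpha,\alpha_0) \in \Z^{n+1}} \conv\{x \in P : \alpha x \leq \alpha_0 \text{ or } \alpha x \geq \alpha_0 + 1\}.$$
It is a rational polyhedron \citep{cks1990}, finitely many splits suffice to define it \citep[Corollary~3.4]{averkov2011}, and it is hereditary \citep[Corollary~1]{cp2026}. We write $[n] := \{1,\ldots,n\}$, $t^+ := \max(t,0)$ and $t^- := \max(-t,0)$. The Euclidean norm is $|\cdot|$.

\section{Local Families of Corner Cuts}\label{sec:local}

Following \citet{cp2026}, a \emph{family of corner cuts} $\Gamma$ assigns to every polyhedron $P$ in standard form and every basis $B$ a set $\Gamma(B) \subseteq \R^N_+$, such that $\gamma x_N \geq 1$ is valid for $P(B) \cap \Z^n$ whenever $\gamma \in \Gamma(B)$. Its closure is
$$P^\Gamma := \{x \in P : \gamma x_N \geq 1 \text{ for all bases } B \text{ and all } \gamma \in \Gamma(B)\}.$$
A facet $F = P \cap \{x : x_t = 0\}$ is put in standard form by appending the equation $x_t = 0$. We call $\Gamma$ \emph{weakly hereditary} if $F^\Gamma \subseteq P^\Gamma$ for every $P$ and every facet $F$. Every hereditary family is weakly hereditary.

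We call $\Gamma$ \emph{local} if every $\gamma \in \Gamma(B)$ remains a cut of the family, for the same nonbasic set, after either of the following operations.
\begin{enumerate}[label=(L\arabic*)]
\item \emph{(Shifting)} A basic variable $x_i$ is replaced by the variable $x_i + M$, where $M$ is a positive integer. This adds $M$ to the right-hand side of row $i$ of the tableau.
\item \emph{(Adding a constraint)} A new basic variable $x_t \geq 0$ is appended with the equation $x_t = \alpha x + \alpha_0$, where $(\alpha,\alpha_0) \in \Z^{n+1}$ and $\alpha x^B + \alpha_0 \geq 0$.
\end{enumerate}
These operations preserve the set $\{x_N : x \in P(B) \cap \Z^n\}$ and the fractional parts of the existing tableau rows, and they keep a feasible basis feasible. Hence Dantzig cuts and Gomory fractional cuts are local, whether taken from all bases or from feasible bases only. So is every family that depends only on the group problem of the basis.

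For positive integers $r,q,M$, the \emph{subdivision} of $P$ is the polyhedron in standard form
$$P[r,q,M] := \Bigl\{(\hat x,y) \in \R^n_+ \times \R^{n \times r}_+ : A(\hat x - M\mathbf 1) = b,\ \ q(\hat x_j - M) = \sum_{i=1}^r y_{ji} \text{ for } j \in [n]\Bigr\}.$$
The map $\proj(\hat x,y) := \hat x - M\mathbf 1$ sends it onto $P$, and sends its integer points onto those of $P$. We call $\Gamma$ \emph{stable} if
$$\proj\bigl(P[r,q,M]^\Gamma\bigr) \subseteq P^\Gamma \quad \text{for all } P, r, q, M.$$

The main examples are intersection cuts. Let $\L$ be any collection of convex sets $L \subseteq \R^k$ with $\operatorname{int}(L) \cap \Z^k = \emptyset$, where $k$ may depend on $L$. Let $\Gamma_\L(B)$ consist of all $\gamma \geq 0$ such that $\gamma x_N \geq 1$ is valid for
$$\{x \in P(B) : \varphi(x) \notin \operatorname{int}(L)\}$$
for some $L \in \L$ and some affine map $\varphi : \R^n \to \R^k$ with integer coefficients. Write $\Gamma_{\mathrm{split}}$ for the case $\L = \{[0,1]\}$. The theorem of \citet{acl2005} states, in this notation, that
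\begin{equation}\label{eq:acl}
P^{\Gamma_{\mathrm{split}}} = \SC(P).
\end{equation}
Finally, let $\Gamma_{\mathrm{all}}(B)$ consist of all $\gamma \geq 0$ such that $\gamma x_N \geq 1$ is valid for $P(B) \cap \Z^n$.

\begin{lemma}\label{lemma:examples}
The families $\Gamma_\L$ and $\Gamma_{\mathrm{all}}$ are local and stable.
\end{lemma}

\begin{proof}
After (L1) or (L2), the old variables are integer affine functions of the new ones. This map preserves $x_N$ and sends the new cone onto $P(B)$. Composing $\varphi$ with it shows that $\Gamma_\L$ is local.

Given a basis $B$ of $A$, the variables $\hat x_j$, $j \in [n]$, and $y_{j1}$, $j \in B$, form a basis $\hat B$ of the subdivision. The integer affine map $\proj$ sends its cone into $P(B)$. Hence, for $\gamma \in \Gamma_\L(B)$, the inequality $\sum_{j \in N} \sum_i (\gamma_j/q)\, y_{ji} \geq 1$ is a cut of $\Gamma_\L(\hat B)$. It reads $\gamma x_N \geq 1$ after projection, which proves stability. Both arguments apply to $\Gamma_{\mathrm{all}}$, since the maps send integer points to integer points.
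\end{proof}

\section{A Pivoting Game}\label{sec:game}

Suppose that a local hereditary family cuts off a point $\bar x$. If we add a constraint that is tight at $\bar x$, the family must also cut off $\bar x$ on the new facet. To do so it must choose a basis of the facet, and thereby give up a nonnegativity constraint. We choose the new constraints, and the family chooses the pivots. We aim to reach a basis whose corner polyhedron contains $\bar x$. This section studies an abstract form of that game.

\subsection{Positions and Moves}

Fix $d \geq 1$ and a translate $\Lambda \subseteq \Z^d$ of a lattice $\Lambda_0 \subseteq \Z^d$ of rank $d$. A \emph{position} is a finite list $\mu$ of vectors in $\Q^d$, called \emph{pieces}, that spans $\R^d$. We have two moves.
\begin{enumerate}[label=(\roman*)]
\item We may \emph{divide} a piece $v$ into $\theta v$ and $(1-\theta)v$, for a rational $\theta \in (0,1)$.
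\item We may \emph{play} a piece $v$ against another piece $w$ with a rational ratio $s > 0$. The opponent then either replaces $w$ by the two pieces $\frac12(w \pm sv)$, or replaces $v$ by the two pieces $\frac12(v \pm w/s)$.
\end{enumerate}
A position is \emph{terminal} if there are finitely many points $z^k \in \Lambda$ and numbers $\lambda_k, \theta_{kv} \geq 0$ with
\begin{equation}\label{eq:terminal}
\sum_k \lambda_k = 1, \qquad \sum_k \theta_{kv} \leq 1 \ \text{ for } v \in \mu, \qquad \lambda_k z^k = \sum_{v \in \mu} \theta_{kv}\, v \ \text{ for all } k.
\end{equation}
It is \emph{winning} if we have a strategy whose game tree is finite and has only terminal leaves.

Let $\Pi := \{\pi \in \R^d : \pi\Lambda_0 = \Z\}$. For $\pi \in \Pi$, define $f = f(\pi) \in (0,1]$ by $\pi\Lambda = f + \Z$, and set
$$\mu^\pm(\pi) := \sum_{v \in \mu} (\pi v)^\pm, \qquad \|\pi\|_\mu := \sum_{v \in \mu} |\pi v|, \qquad \psi_\mu(\pi) := \frac{\mu^+(\pi)}{f} + \frac{\mu^-(\pi)}{1-f}.$$
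When $f = 1$, the last term is $0$ if $\mu^-(\pi) = 0$ and $+\infty$ otherwise. We use $\mu^\pm(\pi)$ and $\|\pi\|_\mu$ for arbitrary $\pi \in \R^d$ as well. The function $\|\cdot\|_\mu$ is a norm, $\psi_\mu(\pi) \geq \|\pi\|_\mu$, and $\Pi$ lies in the dual lattice of $\Lambda_0$. Hence only finitely many $\pi \in \Pi$ have $\psi_\mu(\pi)$ below any given bound.

We call $\mu$ \emph{admissible} if $\psi_\mu(\pi) \geq 1$ for all $\pi \in \Pi$ with $f(\pi) < 1$. These inequalities will correspond to the split cuts. We call $\pi \in \Pi$ \emph{critical} if $\psi_\mu(\pi) \leq 1$.

Every move replaces a piece by two pieces with the same sum. It therefore preserves $\mu^+(\pi) - \mu^-(\pi)$, and it does not decrease $\mu^+(\pi)$ or $\mu^-(\pi)$. Thus admissibility is preserved and no new critical vector appears. Moreover, if a move from an admissible position increases $\|\pi\|_\mu$, then it increases both $\mu^+(\pi)$ and $\mu^-(\pi)$, and $\pi$ is not critical afterwards.

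\subsection{Positions Without Critical Vectors}

We first show that any two independent pieces can be made to produce a long vector, in a direction that the opponent controls. The proof is an elementary version of the fact that an $L^1$-bounded martingale has finite quadratic variation \citep{austin1966}.

\begin{lemma}\label{lemma:growth}
Let $v,w$ be linearly independent pieces and let $R > 0$. In a bounded number of moves, involving no other pieces, we can replace $v,w$ by a list of pieces in $\operatorname{span}(v,w)$ that has sum $v+w$ and has a sublist whose sum has norm at least $R$.
\end{lemma}

\begin{proof}
After $t$ rounds we will have $2^t$ pairs of pieces, each of the form $2^{-t}(v',w')$ with $(v',w')$ a basis of $\Z v + \Z w$. In the next round we play the members of each pair against each other with ratio $1$, and halve the member that the opponent leaves intact. The pair is replaced either by the two pairs $2^{-t-1}(v', w' \pm v')$ or by the two pairs $2^{-t-1}(v' \pm w', w')$.

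Fix any play of $T$ rounds, and follow a uniformly random branch of the resulting binary tree of pairs. Let $X_t \in \Z^4$ list the coordinates of $(v',w')$ at depth $t$ in the basis $(v,w)$. Given the branch up to depth $t$, we have $X_{t+1} = X_t \pm \Delta_t$ with equal probabilities, where $\Delta_t$ is a nonzero integer vector. Put $\ell := \E|X_T|$. Jensen's inequality gives $\E|X_t| \leq \ell$ for $t \leq T$, so $|X_t| \leq 2\ell$ with probability at least $\frac12$.

Let $\rho := 2\ell + 1$. Let $\Phi(x) := |x|^2$ for $|x| \leq \rho$ and $\Phi(x) := 2\rho|x| - \rho^2$ otherwise. This function is convex, and $0 \leq \Phi(x) \leq 2\rho|x|$. If $|x| \leq 2\ell$, $|\Delta| \geq 1$ and $e = \Delta/|\Delta|$, then
$$\tfrac12\bigl(\Phi(x+\Delta) + \Phi(x-\Delta)\bigr) \geq \tfrac12\bigl(\Phi(x+e) + \Phi(x-e)\bigr) = \Phi(x) + 1.$$
For all other $x$, the left side is at least $\Phi(x)$. Hence $T/2 \leq \E\,\Phi(X_T) \leq 2\ell(2\ell+1)$, and $\ell \to \infty$ as $T \to \infty$, uniformly over all plays.

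In the basis $(v,w)$, the final pieces have total $\ell_1$-norm $\E\|X_T\|_1 \geq \ell$. The pieces in one of the four quadrants therefore have a sum of $\ell_1$-norm at least $\ell/4$. It suffices to take $T$ large.
\end{proof}

\begin{lemma}\label{lemma:no-critical}
A position with no critical vector is winning.
\end{lemma}

\begin{proof}
Only finitely many $\pi \in \Pi$ have $\psi_\mu(\pi) \leq 2$. So there is a rational $\delta \in (0,1)$ such that the position $\nu := (1-\delta)\mu$ satisfies $\psi_\nu(\pi) > 1$ for all $\pi \in \Pi$. Divide each piece $v$ of $\mu$ into $(1-\delta)v$ and $\delta v$. The pieces of $\nu$ will not be touched again. By further dividing the remaining pieces, we obtain a basis $w_1,\ldots,w_d$ of $\R^d$ and, for each $i<j$, a separate pair of pieces $(w_i,w_j)$. Apply Lemma~\ref{lemma:growth} to each pair with a positive integer $R$.

We claim that for some $R$ every resulting position is terminal. Otherwise, choose a nonterminal outcome $\mu_R$ for every $R$. For each $i<j$, it has two disjoint sublists with sums $p^R_{ij}$ and $w_i + w_j - p^R_{ij}$, where $|p^R_{ij}| \geq R$. Pass to a subsequence along which each $p^R_{ij}/|p^R_{ij}|$ converges to a unit vector $\bar p_{ij} \in \operatorname{span}(w_i,w_j)$.

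\smallskip
\emph{Step 1: the span of the $\bar p_{ij}$ contains a hyperplane.} Otherwise a two-dimensional space $W$ of linear functions vanishes on all $\bar p_{ij}$. Since $\pi \mapsto (\pi w_1,\ldots,\pi w_d)$ is injective, there are $i<j$ such that $\pi \mapsto (\pi w_i, \pi w_j)$ maps $W$ onto $\R^2$. This forces $\bar p_{ij} = 0$, a contradiction. Let $\pi^\perp$, with $\pi \neq 0$, be a hyperplane contained in the span.

\smallskip
\emph{Step 2: there are one or two points $z^k \in \Lambda$ and numbers $\lambda_k, \theta_{kv} > 0$ with}
\begin{equation}\label{eq:strict}
\sum_k \lambda_k = 1, \qquad \sum_k \theta_{kv} < 1 \ \text{ for } v \in \nu, \qquad h^k := \lambda_k z^k - \sum_{v \in \nu} \theta_{kv}\, v \in \pi^\perp.
\end{equation}
Write $\nu^\pm$ for $\nu^\pm(\pi)$. The values $\sum_{v \in \nu} \theta_v \pi v$ with all $\theta_v \in (0,1)$ fill the nonempty open interval $I := (-\nu^-,\nu^+)$. If $I$ meets $\pi\Lambda$, one point suffices. Assume it does not. Then the group $\pi\Lambda_0$ is not dense, so after scaling $\pi$ and choosing its sign we have $\pi \in \Pi$ and $\nu^+ > 0$. If $\nu^- = 0$, then $\psi_\nu(\pi) > 1$ gives $f \in I$, which we excluded. So $\nu^- > 0$. Then $0 \in I$, and hence $f<1$.

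Since $\psi_\nu(\pi) > 1$, there are $\lambda_1,\lambda_2 > 0$ with sum $1$ such that $\lambda_1 f < \nu^+$ and $\lambda_2(1-f) < \nu^-$. Choose $z^1,z^2 \in \Lambda$ with $\pi z^1 = f$ and $\pi z^2 = f-1$. Put
$$\theta_{1v} := \frac{\lambda_1 f + \epsilon\nu^-}{\nu^+} \ \text{ if } \pi v > 0, \qquad \theta_{2v} := \frac{\lambda_2(1-f) + \epsilon\nu^+}{\nu^-} \ \text{ if } \pi v < 0,$$
and $\theta_{kv} := \epsilon$ in all other cases. Then \eqref{eq:strict} holds for small $\epsilon > 0$.

\smallskip
\emph{Step 3: $\mu_R$ is terminal for large $R$ in the subsequence.} By Step~1 we can write $h^k = \sum_{i<j} \beta^k_{ij}\, \bar p_{ij}$. If $\beta^k_{ij} \geq 0$, assign to $k$ the coefficient $|\beta^k_{ij}|/|p^R_{ij}|$ on every piece of the sublist with sum $p^R_{ij}$. If $\beta^k_{ij} < 0$, assign that coefficient on the sublist with sum $w_i + w_j - p^R_{ij}$. These coefficients tend to $0$, and the vector that they contribute to $k$ tends to $h^k$. Since $\nu$ spans $\R^d$, the remaining error can be removed by changing the $\theta_{kv}$, $v \in \nu$, by amounts tending to $0$. The inequalities on these numbers are strict, so \eqref{eq:terminal} holds for large $R$. This contradicts the choice of $\mu_R$.
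\end{proof}

\subsection{Positions With a Critical Vector}

An opponent who keeps a given vector critical has almost no choice left.

\begin{lemma}\label{lemma:critical}
Let $\pi$ be critical for an admissible position $\mu$. We have a strategy with a finite game tree that ends either in a terminal position or with an increase of $\|\pi\|_\mu$.
\end{lemma}

\begin{proof}
We stop as soon as $\|\pi\|_\mu$ increases, so assume that it never does. Call a piece $v$ \emph{level} if $\pi v = 0$.

Choose linearly independent pieces $v_0,v_1,\ldots,v_{d-1}$ with $\pi v_0 \neq 0$, and divide $v_0$ into $d$ equal parts. For each $l \geq 1$ such that $v_l$ is not level, play a fresh part $v = v_0/d$ against $v_l$ with ratio $|\pi v_l|/|\pi v|$. Either reply creates a level piece in $\operatorname{span}(v_0,v_l)$ with a nonzero coefficient on $v_l$. We thus obtain level pieces $h_1,\ldots,h_{d-1}$ that form a basis of $\pi^\perp$.

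If we play $h_l$ against a piece $w$ that is not level, with ratio $s$, the opponent must replace $w$, because replacing $h_l$ would increase $\|\pi\|_\mu$ by $|\pi w|/s$. The piece $h_l$ remains available. Using $h_1,\ldots,h_{d-1}$ in turn on $w$ and its descendants, with ratios $S, S/2, S/4, \ldots$, we can therefore replace $w$ by the pieces
\begin{equation}\label{eq:spread}
w_\sigma := 2^{1-d}\Bigl(w + S\sum_l \sigma_l h_l\Bigr), \qquad \sigma \in \{-1,1\}^{d-1},
\end{equation}
for any rational $S>0$ that we choose.

\smallskip
\emph{Case 1: $f<1$.} Then $\psi_\mu(\pi) = 1$. For each piece $w$ that is not level, put $\lambda_w := \pi w/f$ if $\pi w>0$ and $\lambda_w := \pi w/(f-1)$ if $\pi w<0$. These numbers are positive and sum to $1$. Fix such a $w$. The point $w/\lambda_w$ lies on the hyperplane $\pi x = f$ or $\pi x = f-1$, which meets $\Lambda$ in a translate of a lattice of rank $d-1$. So it is a convex combination $\sum_k \alpha_k z^k$ of points of $\Lambda$ on that hyperplane. Write $\lambda_w z^k - w = \sum_l \eta_{kl} h_l$, and note that $\sum_k \alpha_k \eta_{kl} = 0$ for all $l$. Obtain \eqref{eq:spread} with $S > \max_k \sum_l |\eta_{kl}|$, and set
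$$\theta_{k\sigma} := \alpha_k\Bigl(1 + \frac1S \sum_l \sigma_l \eta_{kl}\Bigr) \geq 0.$$
Then $\sum_k \theta_{k\sigma} = 1$ and
$$\sum_\sigma \theta_{k\sigma} w_\sigma = \alpha_k\Bigl(w + \sum_l \eta_{kl} h_l\Bigr) = \alpha_k\lambda_w z^k.$$
After doing this for every $w$, we have \eqref{eq:terminal} with the weights $\alpha_k\lambda_w$.

\smallskip
\emph{Case 2: $f=1$.} Now $\pi^\perp$ meets $\Lambda$ in a translate of a lattice of rank $d-1$. For every $\sigma \in \{-1,1\}^{d-1}$, the cone generated by the vectors $\sigma_l h_l$ is full-dimensional in $\pi^\perp$, so it contains a point of $\Lambda$. Choose $S$ so large that each parallelepiped $\sum_l [0, \frac12 S\sigma_l h_l]$ contains such a point. Divide a piece that is not level into $d$ parts. For each $l$, play $h_l$ against a fresh part $w$ with ratio $S$, which yields $\frac12(w \pm Sh_l)$. Then play these two pieces against each other with ratio $1$. Either reply creates one of the pieces $\pm\frac12 Sh_l$. The resulting position satisfies \eqref{eq:terminal} with a single point.
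\end{proof}

\begin{proposition}\label{prop:game}
Every admissible position is winning.
\end{proposition}

\begin{proof}
We use induction on the finite number of critical vectors. If there is none, Lemma~\ref{lemma:no-critical} applies. Otherwise, Lemma~\ref{lemma:critical} leads to a terminal position or to an admissible position with fewer critical vectors.
\end{proof}

\section{The Split Closure as a Bound on Hereditary Families}\label{sec:main}

We now realize the game on the subdivision of $P$. In the next two lemmas, $\bar x$ is a fixed rational point of $\SC(P)$.

\subsection{From Strategies to Hyperplanes}

For a basis $B$ of $A$, let
$$J := \{j \in N : \bar x_j > 0\}, \qquad \mathcal A := \{x : Ax = b,\ x_{N \setminus J} = 0\}, \qquad \Lambda := \{x_J : x \in \mathcal A \cap \Z^n\}.$$
The coordinates $x_J$ parametrize $\mathcal A$.

\begin{lemma}\label{lemma:start}
If $J = \emptyset$, then $\bar x \in \Z^n$. Otherwise, $\Lambda$ is a translate of a lattice of full rank in $\Z^J$, and the position $\mu = (\bar x_j e^j)_{j \in J}$ is admissible.
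\end{lemma}

\begin{proof}
The face $F := P \cap \mathcal A$ contains $\bar x$, so $\bar x \in \SC(F)$. Suppose that $\mathcal A$ has no integer point. By the integer Farkas lemma \citep[Corollary~4.1a]{schrijver1986}, there is $\alpha \in \Z^n$ such that $\alpha x$ is constant and nonintegral on $\mathcal A$. Then $\SC(F) = \emptyset$, a contradiction. This proves the first claim. It also shows that $\Lambda$ is a translate of the lattice
$$\Lambda_0 := \{x_J : x \in K\}, \quad \text{where } K := \{x \in \Z^n : Ax = 0,\ x_{N \setminus J} = 0\}.$$
This lattice has full rank because $A$ is rational.

Let $\pi \in \Pi$ with $f<1$. The function $\pi x_J$ is integral on $K$, which is a direct summand of $\Z^n$. Hence $\pi x_J - f$ agrees on $\mathcal A$ with an affine function having integer coefficients. It follows that $\bar x$ is a convex combination of points $x \in F$ with $\pi x_J \geq f$ or $\pi x_J \leq f-1$. Each of them satisfies
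$$\sum_{j \in J} \Bigl(\frac{\pi_j^+}{f} + \frac{\pi_j^-}{1-f}\Bigr) x_j \geq 1.$$
At $\bar x$, the left side equals $\psi_\mu(\pi)$.
\end{proof}

For a positive integer $r$, let $E := [n] \times [r]$. For $u \in \R^E$, define $x(u) \in \R^n$ by $x(u)_j := \sum_i u_{ji}$. Put
$$V_0 := \{u \in \R^E : Ax(u) = b\}, \qquad \bar u_{ji} := \bar x_j/r.$$
A \emph{frame} is a pair $(V,U)$, where $V \subseteq V_0$ is a rational affine subspace containing $\bar u$, and $U \subseteq E$ is such that $u \mapsto u_U$ is a bijection from $V$ to $\R^U$. The frame is \emph{closed} if $\bar u$ is a convex combination of rational points $u \in V$ with $u_U \geq 0$ and $x(u) \in \Z^n$.

A \emph{slice} of the frame is a nonzero vector $c \in \Z^E$ with $c\bar u = 0$ and $\supp(c) \subseteq \{e \in U : \bar u_e > 0\}$. Its \emph{children} are the frames $(V \cap c^\perp, U \setminus \{e\})$ for $e \in \supp(c)$.

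\begin{lemma}\label{lemma:tree}
There is a positive integer $r_0$ with the following property for every multiple $r$ of $r_0$. Each frame $(V_0,U)$ is the root of a finite tree of frames in which every leaf is closed, and the children of every other node are the children of one of its slices.
\end{lemma}

\begin{proof}
The matrix defining $V_0$ consists of $r$ copies of each column of $A$. Hence $E \setminus U$ consists of one element of $\{j\} \times [r]$ for each $j$ in some basis $B$ of $A$. There are finitely many bases, so it suffices to find $r_0$ for a fixed $B$. If $J = \emptyset$, the root is closed. Otherwise, Lemma~\ref{lemma:start} and Proposition~\ref{prop:game} give a winning strategy from $(\bar x_j e^j)_{j \in J}$.

We follow this strategy. Write $U_J := U \cap (J \times [r])$. At the current frame $(V,U)$ we maintain disjoint sets $G_v \subseteq U_J$, one for each piece $v$, such that
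\begin{equation}\label{eq:represent}
x(u)_J = \sum_{e \in U_J} \frac{u_e}{\bar u_e}\, g_e \quad \text{for all } u \in V,
\end{equation}
where $g_e = v/|G_v|$ for $e \in G_v$, and $g_e = 0$ if $e$ lies in no $G_v$. Initially, the set of the piece $\bar x_j e^j$ is $\{j\} \times [r]$. To divide a piece, we partition its set in the same proportion.

To play $v$ against $w$ with ratio $s$, choose signs $\sigma_e = \pm 1$ that are balanced on each of $G_v$ and $G_w$. Put $\kappa_e := \sigma_e/|G_v|$ on $G_v$, $\kappa_e := s\sigma_e/|G_w|$ on $G_w$, and $\kappa_e := 0$ elsewhere. Let $cu = 0$ be the equation
$$\sum_{e \in G_v \cup G_w} \kappa_e\, \frac{u_e}{\bar u_e} = 0,$$
scaled to have integer coefficients. Then $c$ is a slice. In the child that removes $e_0$, equation \eqref{eq:represent} holds with $g_e$ replaced by $g_e - \kappa_e g_{e_0}/\kappa_{e_0}$. If $e_0 \in G_v$, the new vectors are
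$$\frac{(1 - \sigma_e\sigma_{e_0})\, v}{|G_v|} \ \text{ for } e \in G_v, \qquad \frac{w - \sigma_e\sigma_{e_0}\, s v}{|G_w|} \ \text{ for } e \in G_w.$$
So one half of $G_v$ now represents $v$, and the two halves of $G_w$ represent $\frac12(w \pm sv)$. If $e_0 \in G_w$, the same calculation gives the pieces $w$ and $\frac12(v \pm w/s)$. Every child thus corresponds to a reply of the opponent. The game tree is finite, and all set sizes required along it are fixed rational multiples of $r$. They are integers whenever $r$ is divisible by a suitable $r_0$.

It remains to show that the frame of a terminal position is closed. For fixed points $z^k$, the system \eqref{eq:terminal} is linear with rational data. So we may take its solution to be rational, and we discard the indices with $\lambda_k = 0$. Define $u^k \in V$ by $u^k_e := \theta_{kv}\bar u_e/\lambda_k$ for $e \in G_v$, by $u^k_e := 0$ for the other $e \in U_J$, and by $u^k_e := \bar u_e$ for $e \in U \setminus U_J$. Then $x(u^k)_J = z^k$ by \eqref{eq:represent}. Only elements of $J \times [r]$ were ever removed from $U$, so $x(u^k)_{N \setminus J} = 0$. Hence $x(u^k) \in \Z^n$.

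The vector $u' := \bar u - \sum_k \lambda_k u^k$ is a rational direction of $V$ with $u'_U \geq 0$. Choose a positive integer $p$ with $x(pu') \in \Z^n$. Then
$$\bar u = \sum_k \lambda_k \Bigl(\bigl(1 - \tfrac1p\bigr) u^k + \tfrac1p\,(u^k + pu')\Bigr)$$
is the required convex combination.
\end{proof}

\subsection{The Bound}

\begin{theorem}\label{thm:main}
For every rational polyhedron $P$ in standard form, there are positive integers $r,q,M$ such that every local, weakly hereditary family of corner cuts $\Gamma$ satisfies
$$\SC(P) \subseteq \proj\bigl(P[r,q,M]^\Gamma\bigr).$$
\end{theorem}

\begin{proof}
We may assume that $\SC(P) \neq \emptyset$. It is then a pointed rational polyhedron. Choose $r$ so that Lemma~\ref{lemma:tree} applies to each of its vertices, and fix a tree for each vertex and each root frame. Finitely many points $u$ occur in the convex combinations at the leaves. Choose $q$ so that $qu$ is integral for all of them. Then choose $M \geq 1$ so that $|x(u)_j| \leq M$ and $|qu_e| \leq M$ for all of them and all $j,e$. Let $\hat P := P[r,q,M]$.

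The set $\hat P^\Gamma$ is convex. Since cuts have nonnegative coefficients, it is preserved by adding recession directions of $\hat P$, and every recession direction of $P$ lifts to one of $\hat P$. It therefore suffices to show that $(\bar x + M\mathbf 1, q\bar u) \in \hat P^\Gamma$ for each vertex $\bar x$ of $\SC(P)$. This point lies in $\hat P$. Suppose that it violates a cut.

Say that a system in standard form, together with a basis, is a \emph{witness} for a frame $(V,U)$ if the following hold.
\begin{enumerate}[label=(\alph*)]
\item The solutions of its equations are parametrized by $u \in V$. There is one variable $x(u)_j + kM$ with $k \geq 1$ for each $j \in [n]$, and one variable $qu_e + kM$ with $k \geq 0$ for each $e \in E$. All other variables are constants $kM$ with $k \geq 0$. The integer $k$ may depend on the variable. We call $e$ \emph{unshifted} if its variable has $k=0$.
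\item Every unshifted $e$ whose variable is nonbasic belongs to $U$.
\item The point with parameter $\bar u$ violates a cut that $\Gamma$ assigns to the basis.
\end{enumerate}
We show that some root has a witness, that a witness for an inner node yields one for a child, and that no leaf has a witness. This is a contradiction.

\smallskip
\emph{The root.} Take $\hat P$, parametrized by $\hat x = x(u) + M\mathbf 1$ and $y = qu$, and the basis of the violated cut. The coordinates $u_e$ for which $y_e$ is nonbasic are independent on $V_0$. They extend to a coordinate system $u_U$ of $V_0$, and we have a witness for $(V_0,U)$.

\smallskip
\emph{An inner node.} Take a witness for a node $(V,U)$ with slice $c$. Apply (L1) to shift every basic variable by $M$. By (b), every $e$ that is still unshifted belongs to $U$. The function $q\,cu$ is an integer affine combination of the variables. Apply (L2) to append $x_t = \pm q\,cu$, with the sign that makes $x_t$ nonnegative at the basic solution. Call the resulting polyhedron $Q$, and let $F := Q \cap \{x_t = 0\}$. Since $\bar u \geq 0$ and $c\bar u = 0$, the point $\xi$ with parameter $\bar u$ lies in $F$. By locality, $\xi \notin Q^\Gamma$.

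We check that $F$ is a facet. Move from $\bar u$ within $V$ by slightly increasing the coordinates $e \in U$ with $\bar u_e = 0$, keeping the other coordinates in $U$ fixed. This keeps $x_t = 0$ and makes all other variables positive. Since $x_t$ is not constant on $V$, the set $F$ is a facet of $Q$, and $x_t$ is the only variable that vanishes on it.

As $\Gamma$ is weakly hereditary, $\xi \notin F^\Gamma$. So $\xi$ violates a cut from some basis of the system of $F$. The nonbasic variables of this basis are independent on $V \cap c^\perp$. Because $cu = 0$ on that space, the variable of some $e \in \supp(c)$ is basic. The system of $F$ with this basis is a witness for the child $(V \cap c^\perp, U \setminus \{e\})$.

\smallskip
\emph{A leaf.} Suppose that a leaf $(V,U)$ has a witness, and let $u$ be one of the points in its convex combination. At $u$, all variables are integers by the choice of $q$. Those with $k \geq 1$ are nonnegative by the choice of $M$. A constant variable cannot be nonbasic, so the remaining nonbasic variables are nonnegative by (b) and $u_U \geq 0$. Thus the point with parameter $\bar u$ is a convex combination of integer points in the cone of the basis. It satisfies every cut of that basis, contrary to (c).
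\end{proof}

\begin{theorem}\label{thm:strongest}
If a family of corner cuts $\Gamma$ is local, stable and weakly hereditary, then $\SC(P) \subseteq P^\Gamma$ for every rational polyhedron $P$ in standard form. The family $\Gamma_{\mathrm{split}}$ is local, stable and hereditary, and attains equality for every $P$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and stability give $\SC(P) \subseteq \proj(P[r,q,M]^\Gamma) \subseteq P^\Gamma$. The second statement follows from Lemma~\ref{lemma:examples}, equation \eqref{eq:acl} and the hereditary property of the split closure.
\end{proof}

\section{Families Without the Hereditary Property}\label{sec:non-hered}

For a collection $\L$ as in Section~\ref{sec:local}, one can use the lattice-free sets on $P$ itself instead of on the cones $P(B)$. This gives
$$R_\L(P) := \bigcap_{L \in \L}\ \bigcap_{\varphi}\ \conv\{x \in P : \varphi(x) \notin \operatorname{int}(L)\},$$
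where $\varphi$ ranges over the integer affine maps. Theorem~1 of \citet{cp2026}, applied to the nonempty sets $\varphi^{-1}(\operatorname{int}(L))$, shows that $R_\L$ is hereditary. Equation \eqref{eq:acl} says that the two constructions agree for splits. Part (b) below is a converse.

\begin{corollary}[Intersection cuts]\label{cor:intersection}
Let $\L$ be any collection of lattice-free convex sets, and let $P$ range over the rational polyhedra in standard form.
\begin{enumerate}[label=(\alph*)]
\item If $\Gamma_\L$ is hereditary, then $\SC(P) \subseteq P^{\Gamma_\L}$ for all $P$. If $[0,1] \in \L$, then $\Gamma_\L$ is hereditary if and only if $P^{\Gamma_\L} = \SC(P)$ for all $P$.
\item If $R_\L(P) = P^{\Gamma_\L}$ for all $P$, then $\SC(P) \subseteq R_\L(P)$ for all $P$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Lemma~\ref{lemma:examples}, Theorem~\ref{thm:strongest} and \eqref{eq:acl}. The hypothesis of (b) makes $\Gamma_\L$ hereditary, so (a) applies.
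\end{proof}

A single cut that is not implied by split cuts therefore certifies that a local stable family is not hereditary. We adapt an example of \citet[Example~3.1]{bj2021}.

\begin{example}\label{ex:triangle}
Let
$$P := \{x \in \R^4_+ : x_3 = 4x_1 - 2x_2 - 3,\ \ x_4 = 9 - 4x_1 - 2x_2\},$$
and let $L$ be the lattice-free triangle with vertices $(\frac12,0)$, $(\frac52,0)$ and $(\frac32,2)$. Then $x_2 \leq 0$ is a cut of $\Gamma_{\{L\}}$ that is not valid for $\SC(P)$.
\end{example}

In the coordinates $(x_1,x_2)$, the polyhedron $P$ is the triangle with vertices $(\frac34,0)$, $(\frac94,0)$ and $(\frac32,\frac32)$. For $B = \{1,2\}$, every point of $P(B)$ with $x_2>0$ lies in $\operatorname{int}(L)$. So $x_2 \leq 0$, which reads $\frac16(x_3+x_4) \geq 1$, is a cut of $\Gamma_{\{L\}}(B)$.

The base and the height of $P$ both exceed $1$, so no split contains $P \cap \{x_2>0\}$ in its interior. The relaxation given by any one split thus contains $(1,0)$, $(2,0)$ and a point with $x_2>0$. It then contains $(\frac32,\epsilon)$ for all small $\epsilon>0$. Since finitely many splits define $\SC(P)$, the same holds for $\SC(P)$.

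\begin{corollary}[All corner cuts]\label{cor:all}
The family $\Gamma_{\mathrm{all}}$ is not hereditary. Neither is $\Gamma_\L$, for any collection $\L$ that contains the triangle of Example~\ref{ex:triangle}. In each case some polyhedron $Q$ has a facet $F$ with $F^\Gamma \not\subseteq Q^\Gamma$.
\end{corollary}

\begin{proof}
These families are local and stable, and they contain the cut of Example~\ref{ex:triangle}. By Theorem~\ref{thm:strongest}, they are not weakly hereditary.
\end{proof}

\begin{remark}\label{rmk:stable}
Stability cannot be removed from Theorem~\ref{thm:strongest} as stated. Let $\Gamma$ agree with $\Gamma_{\mathrm{all}}$ when $|N| \leq 2$ and with $\Gamma_{\mathrm{split}}$ otherwise. This family is local and contains the cut of Example~\ref{ex:triangle}. It is also weakly hereditary. Indeed, if $P$ has at least three nonbasic variables, then $F^\Gamma \subseteq \SC(F) \subseteq \SC(P) = P^\Gamma$. Otherwise the facet $F$ has at most one nonbasic variable, and $F^\Gamma$ is its integer hull.
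\end{remark}

\section{The Restriction Condition}\label{sec:restriction}

The \emph{restriction condition} of \citet{cp2026} concerns a polyhedron $P$, a proper face $F$, and a cut $\gamma \in \Gamma(B)$ that is not valid for $F$. In every such situation, it requires a basis $B_F \supset B$ of the system of $F$ and a cut $\gamma' \in \Gamma(B_F)$ with $\gamma'_j \leq \gamma_j$ for all $j$ in the nonbasic set $N_F$. This condition implies that $\Gamma$ is weakly hereditary. For local families, it also forces every cut to share the defining feature of a Dantzig cut.

\begin{theorem}\label{thm:restriction}
Let $\Gamma$ be a local family of corner cuts that satisfies the restriction condition. Then, for every $\gamma \in \Gamma(B)$ and every $z \in P(B) \cap \Z^n$, there is an index $j \in N$ with $\gamma_j z_j \geq 1$.
\end{theorem}

\begin{proof}
We use induction on $|N|$. For $|N| \leq 1$, the claim is the validity of the cut. Let $|N| \geq 2$. Choose a rational point $\bar x \in P(B)$ with $\bar x_N > 0$ and $\gamma\bar x_N < 1$. By (L1), we may assume that $\bar x > 0$. Since $|N| \geq 2$, there is a nonconstant integer affine function $\alpha x_N + \alpha_0$ that vanishes at $\bar x_N$ and at $z_N$. Choose its sign so that $\alpha_0 \geq 0$, and append it as a variable $x_t$ by (L2).

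The equation $x_t = 0$ defines a facet $F$ that contains $(\bar x,0)$, so the cut is not valid for $F$. Let $B_F$ and $\gamma'$ be given by the restriction condition. Then $N_F$ is a proper subset of $N$, and $(z,0)$ is an integer point in the cone of $B_F$. By induction, some $j \in N_F$ satisfies $1 \leq \gamma'_j z_j \leq \gamma_j z_j$.
\end{proof}

\begin{corollary}[Chv\'atal closure]\label{cor:chvatal}
Let $\Gamma$ be a local family that satisfies the restriction condition, and let
$$P_n := \{x \in \R^{n+1}_+ : (n+1)x_0 - x_1 - \cdots - x_n = 1\}.$$
Then $x_0 \geq 1$ is a Chv\'atal cut for $P_n$, while $P_n^\Gamma$ contains a point with $x_0 = 3/(n+1)$.
\end{corollary}

\begin{proof}
The Chv\'atal cut is obtained by rounding $x_0 \geq 1/(n+1)$. The only basis with a fractional solution is $B = \{0\}$. Every $z_N \in \Z^n_+$ with $\sum_j z_j = n$ extends to an integer point of $P_n(B)$. Let $\gamma \in \Gamma(B)$. Taking $z_N = ne^j$ shows that $\gamma_j>0$. Let $k_j \geq 0$ be the largest integer with $\gamma_j k_j < 1$. If $\sum_j k_j \geq n$, then some $z_N$ as above satisfies $z_j \leq k_j$ for all $j$, contradicting Theorem~\ref{thm:restriction}. Hence $\sum_j (k_j+1) < 2n$, and the Cauchy--Schwarz inequality gives
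$$\sum_j \gamma_j \geq \sum_j \frac{1}{k_j+1} \geq \frac n2.$$
The point with $x_1 = \cdots = x_n = 2/n$ and $x_0 = 3/(n+1)$ therefore satisfies every cut.
\end{proof}

\section{Concluding Remarks}

For local families of corner cuts, the hereditary property and the known sufficient condition for it have different limits. The restriction condition admits only cuts that a single term satisfies at each integer point, and it loses a factor linear in the dimension against one Chv\'atal cut. The hereditary property admits all split cuts, and for stable families it admits nothing stronger.

Several questions remain. Lemma~\ref{lemma:no-critical} uses compactness, so we have no explicit bound on the size of the subdivision in Theorem~\ref{thm:main}. Remark~\ref{rmk:stable} shows that stability is needed for weakly hereditary families, but we do not know whether it is needed for hereditary ones. Finally, locality is what lets us choose each hyperplane after seeing the previous pivot. We do not know whether Theorem~\ref{thm:strongest} holds without it.

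\end{document}
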